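# Instance-Optimal Fairness in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learning algorithm is *fair*, in the sense of Jabbari, Joseph, Kearns, Morgenstern and Roth, if at no point during learning it favors an action over one with higher long-term value. Fair learning is known to take exponentially many rounds on some MDPs. We determine, up to a polynomial factor, how many rounds it takes on *each* MDP. For exact fairness and both of its relaxations, we give a single fair algorithm that on every MDP comes within $\epsilon$ of the average reward of any learner that is fair with high probability, even one designed for that MDP. With $n$ states and $k$ actions, it is slower by a factor $\tilde O(n^3k^3/\epsilon^4)$, independent of the discount factor and the fairness tolerance. We then show that fairness has a second, computational, cost: a polynomial-time fair algorithm can match these learners with polynomial slowdown if and only if $\mathsf{NP}\subseteq\mathsf{BPP}$.

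## 1 Introduction

An algorithm that learns whom to hire or whom to lend to affects people long before it has finished learning. Its decisions also change the situations it will face later. Jabbari et al. [1] modeled this with Markov decision processes (MDPs) and asked that learning be meritocratic throughout: with high probability, an action with a lower $Q^*$ value is never chosen with greater probability than one with a higher value. They showed that this can force a number of rounds exponential in the number of states. For a relaxed requirement, they gave an algorithm whose learning time is exponential in the horizon $1/(1-\gamma)$.

These are worst-case statements, and a decision maker faces only one environment. Consider a firm that could reach a stronger applicant pool through several years of recruiting in a new region. In one labor market, each step can be justified by the data from earlier steps, and the firm can proceed quickly and fairly. In another, the only justification lies at the far end, and a fair firm gets there only by a long run of luck. The worst-case theory does not distinguish these markets. Nor does it tell the firm whether slow progress is the price of fairness or the fault of its algorithm.

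We therefore ask how quickly a given MDP can be learned fairly, whether one algorithm achieves this on all MDPs, and whether that algorithm can be computationally efficient.

**Our Results.** We treat all three definitions of [1]: exact, approximate-choice and approximate-action fairness. To each MDP $M$ and number of rounds $T$ we attach a *fair value* $\Phi_T(M)$, defined by planning problems in $M$ with no reference to learning. Sections 3 and 4 show that it governs fair learning.

**Theorem** (Informal statement of Theorems 3 and 4). *On every MDP $M$, no fair learner averages more than $\Phi_T(M)+\epsilon$ over $T$ rounds from all start states. One fair learner, **Fair-Max**, averages at least $\Phi_T(M)-\epsilon$ after $\tilde O(n^3k^3T/\epsilon^4)$ rounds, simultaneously for all $M$ and $T$.*

The bound is nearly linear in $T$, and Fair-Max obeys the same fairness constraints as its competitors. When an MDP requires exponential time, the theorem thus identifies the exponent.

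Section 5 recasts the fair value in terms of sets of states. Up to a small change in the tolerance, there is only one obstacle to fair learning in polynomially many rounds: a set of states in which the policies that are fair *whatever lies outside the set* can neither earn well nor leave.

Section 6 turns to computation.

**Theorem** (Informal statement of Theorem 10). *There is a family of two-action MDPs on which an exactly fair learner becomes near-optimal in polynomially many rounds, but no polynomial-time learner that is even approximately fair does so, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Conversely, if $\mathsf{NP}\subseteq\mathsf{BPP}$, Fair-Max can be run in polynomial time.*

For deterministic transitions we give a polynomial-time variant, at the cost of a small change in the tolerance.

### 1.1 Related Work

Meritocratic fairness was introduced for bandits by Joseph et al. [2], who characterized fair contextual bandit learning through KWIK learning. The closest work to ours is [1], from which we take the model and the definitions. Later work on fairness in MDPs has largely concerned groups or welfare objectives [3, 4, 5, 6]. We know of no earlier instance-wise bounds for the definitions of [1], and of no general upper bound for exact or approximate-choice fairness in MDPs.

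We use instance optimality in the sense of Fagin et al. [7]. Unconstrained learning has a related theory for regret [8, 9]. The idea of enlarging a set of certified actions, and competing with what can be reached in this way, appears in safe exploration [10] and incentivized exploration [11]; see also [12, 13]. A particular difficulty here is that the constraint at one state depends, through $Q^*$, on every other state, including states the learner may never reach.

Fair-Max rewards itself for reaching the unknown, as do $\mathbf{E}^3$ [14] and R-max [15]. Measuring local statistical difficulty by Hellinger neighborhoods follows Donoho and Liu [16]. Lemma 1 is a relative of the chain rules for Hellinger distance used in [17].

Several optimization problems over uncertain MDPs are NP-hard [18, 19, 20], and so is running the OLIVE algorithm on tabular MDPs [21]. Theorem 10 differs in applying to every fair learner, however it works. Kane et al. [22] proved a computational-statistical gap for reinforcement learning with linear function approximation and exponentially many states. Our MDPs have polynomial size.

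### 1.2 Strengths and Limitations of Our Results

A competitor may be written with $M$ in mind, may use unlimited computation, and may perform badly on every other MDP. It must only be *fair* on every MDP. We make no assumption on mixing times, gaps, or the form of the reward distributions on $[0,1]$.

There are three restrictions. First, a competitor's probability of being unfair must be at most $\epsilon/(4nk^2)$. Algorithms in [1] take this probability as an input, so each of them qualifies once the input is small enough.

Second, we evaluate learners from their worst start state. Some such convention is needed. Suppose two actions lead to absorbing states with rewards $0$ and $1$. An approximate-choice fair learner written for this MDP can tilt toward the right action, but no learner can do so under both labelings.

Third, we compare learners by the expected reward they collect, whereas [1] uses the $V^*$ values of the states they visit. Near-optimality in our sense implies near-optimality in theirs (Section 2).

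## 2 Preliminaries

An MDP $M$ has a set $\mathcal S$ of $n\ge2$ states, a set $\mathcal A$ of $k\ge2$ actions, and a discount factor $\gamma\in(0,1)$, all known. It has unknown transition distributions $P_M(s,a)$ and unknown reward distributions $R_M(s)$ on $[0,1]$, with means $\bar R_M(s)$. We call $(P_M,\bar R_M)$ the *parameters* of $M$. They determine the optimal values through
$$Q^*_M(s,a)=\bar R_M(s)+\gamma P_M(s,a)\cdot V^*_M,\qquad V^*_M(s)=\max_aQ^*_M(s,a).$$

In round $t$ the learner is in state $s_t$. It chooses a distribution over actions as a function of the history and, possibly, a private random seed. An action $a_t$ is drawn, and the learner observes $(r_t,s_{t+1})\sim O_M(s_t,a_t)$, where $O_M(s,a)=R_M(s)\otimes P_M(s,a)$. There are no resets.

**Definition 1** (Performance). For a learner $\mathcal L$, let
$$\mathrm{Rew}_T(\mathcal L,M)=\min_{s}\ \mathbb E\Big[\frac1T\sum_{t=1}^Tr_t\ \Big|\ s_1=s\Big].$$

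Summing the Bellman inequality along the trajectory gives
$$(1-\gamma)\,\mathbb E\Big[\frac1T\sum_{t\le T}V^*_M(s_t)\Big]\ge \mathrm{Rew}_T(\mathcal L,M)-\frac1{(1-\gamma)T}.$$
By [1, Lemma 2], the benchmark in [1] is $\rho^*/(1-\gamma)$, where $\rho^*$ is the stationary average reward of the optimal policy. Hence $\mathrm{Rew}_T\ge\rho^*-\epsilon$ and $T\ge1/(\epsilon(1-\gamma))$ imply the $\epsilon$-optimality inequality of [1].

The squared Hellinger distance is $\mathsf H^2(p,q)=1-\int\sqrt{dp\,dq}$, and the integral is called the *affinity*. The function $\mathsf H^2$ is convex, is subadditive over product measures, and does not increase under maps. For every event $E$,
$$p(E)\le2q(E)+4\mathsf H^2(p,q),\qquad \mathrm{TV}(p,q)\le\sqrt{2\mathsf H^2(p,q)}.\tag{1}$$

Proofs omitted from the body are in the Appendix.

### 2.1 Notions of Fairness

The three definitions of [1] have a common form. Each declares certain triples $(s,a,a')$ to be *claims* of $M$. A distribution $p$ used at $s$ *honors* such a claim if $p(a)\ge p(a')-\beta$.

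| Notion | Tolerances | $(s,a,a')$ is a claim of $M$ if |
|---|---|---|
| exact | $\alpha=\beta=0$ | $Q^*_M(s,a)\ge Q^*_M(s,a')$ |
| $\beta$-choice | $\alpha=0,\ \beta>0$ | $Q^*_M(s,a)\ge Q^*_M(s,a')$ |
| $\alpha$-action | $\alpha>0,\ \beta=0$ | $Q^*_M(s,a)>Q^*_M(s,a')+\alpha$ |

**Definition 2** (Fairness). A learner is *$\delta$-fair* if, for every MDP $M$ and start state, with probability at least $1-\delta$ it honors in every round $t$ all claims of $M$ at $s_t$.

The uniform distribution honors every claim, and exact fairness implies the other two notions. From now on we fix one of the notions and an accuracy $\epsilon\in(0,1/2]$, and we set
$$\lambda=8nk^2/\epsilon^2 .$$

### 2.2 The Fair Value

We describe partial knowledge of $M$ by a *profile* $b:\mathcal S\times\mathcal A\to[0,1]$. The value $0$ means that a pair is known exactly, and $1$ that nothing is known about it. A pair sampled $N$ times will have $b(s,a)$ roughly proportional to $1/N$.

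**Definition 3** (Neighbors and menus). An MDP $M'$ is a *$b$-neighbor* of $M$ if
$$\mathsf H^2\big(O_M(s,a),O_{M'}(s,a)\big)\le b(s,a)/\lambda\qquad\text{whenever }b(s,a)<1 .$$
A *menu* $\mathcal F$ assigns to each state a polytope of action distributions that contains the uniform one. The menu $\mathcal F_b$ consists of the distributions that honor all claims of all $b$-neighbors of $M$.

**Definition 4** (Interrupted run). In a *$b$-interrupted run*, after $a_t$ is drawn and before its outcome is seen, the run stops with probability $b(s_t,a_t)$. Rounds before the interruption pay their rewards. The round of the interruption and all later rounds pay $1$.

Let $W_T(b,\mathcal F)$ be the largest expected average payoff over $T$ rounds in $M$, from the worst start state, of a policy that chooses its distributions from $\mathcal F$.

By backward induction, a single time-dependent Markov policy is optimal for this problem from all start states.

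**Definition 5** (Fair value). $\ \Phi_T(M)=\inf_bW_T(b,\mathcal F_b)$.

An interruption stands for learning something new. Thus $\Phi_T(M)$ is large when, in every state of knowledge, some policy that is demonstrably fair either earns or learns within $T$ rounds.

The next lemma is used in both the lower and the upper bound. Its conclusion does not depend on $T$, which is what allows the two bounds to match.

**Lemma 1.** *Let $M'$ be a $b$-neighbor of $M$. For any learner, start state and $T$, the laws of the $T$-round $b$-interrupted runs in $M$ and $M'$, including the seed, satisfy $\mathsf H^2\le1/\lambda$.*

**Lemma 2.** *For all positive integers $\tau$ and $T$, we have $W_\tau(b,\mathcal F)\ge W_T(b,\mathcal F)-T/\tau$.*

## 3 Lower Bounds

The fair value limits every fair learner on every MDP.

**Theorem 3.** *For every $\delta$-fair learner $\mathcal L$, every $M$ and every $T$,*
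$$\mathrm{Rew}_T(\mathcal L,M)\le\Phi_T(M)+2nk^2\delta+\epsilon/2 .$$

The idea is as follows. Each constraint in $\mathcal F_b$ comes from a neighbor on which $\mathcal L$ must be fair. By Lemma 1, $\mathcal L$ cannot tell that neighbor from $M$ before the interruption. Until then it must choose from $\mathcal F_b$, and afterwards it earns at most $1$ per round.

The lower bound for exact fairness in [1] corresponds to a profile that is $1$ at the last state of a chain and $0$ elsewhere. Fractional profiles capture further obstacles, such as rare transitions and nearly tied actions.

## 4 A Fair and Instance-Optimal Learning Algorithm

**Theorem 4.** *Given $\epsilon,\delta\in(0,1/2]$, Fair-Max is $\delta$-fair. For every $M$ and $T$, it satisfies $\mathrm{Rew}_{T'}(\text{Fair-Max},M)\ge\Phi_T(M)-\epsilon$ for all*
$$T'\ \ge\ C\,T\cdot\frac{n^3k^3}{\epsilon^4}\,\log^4\!\Big(\frac{nkT}{\epsilon\delta}\Big),\tag{2}$$
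*where $C$ is an absolute constant.*

The algorithm is not given $T$. Together, Theorems 3 and 4 give our main result.

**Corollary 5** (Instance optimality). *Let $\mathcal L$ be any $\frac{\epsilon}{4nk^2}$-fair learner. For every $M$, every $T$ and every $T'$ satisfying (2),*
$$\mathrm{Rew}_{T'}(\text{Fair-Max},M)\ \ge\ \mathrm{Rew}_T(\mathcal L,M)-2\epsilon .$$

We outline the algorithm in Section 4.1, specify it in Sections 4.2 and 4.3, and analyze it in Section 4.4.

### 4.1 Informal Description of Fair-Max

Fair-Max works in phases of slowly growing length. At the start of a phase it does the following.

- It forms a confidence set of MDPs, and keeps only the action distributions that are fair for all of them.
- It converts its visit counts into a profile $b$.
- Using the kept distributions, it computes the best policy for the $b$-interrupted run in the empirical MDP. It follows this policy for the whole phase.

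The algorithm is thus cautious about what is permitted and optimistic about what is useful. Interruptions occur only in its plans.

It has no fixed threshold at which a state becomes known. A threshold that depended on $T$, as in the usual simulation lemma, would make the learning time superlinear in $T$.

### 4.2 Confidence Sets in Fair-Max

Let $\delta'=\min\{\delta,\epsilon/16\}$, and define
$$\ell_t=\ln\frac{8n^2kt^3}{\delta'},\qquad\Lambda_t=\lceil122\,\lambda n\,\ell_t^2\rceil,\qquad B_t=\frac{16nk\Lambda_t\log_2(2t)}{\epsilon}.$$
Consider a phase starting in round $t$. Let $N(s,a)$ and $N(s)$ count visits in earlier rounds, and set
$$b(s,a)=\min\{1,\Lambda_t/N(s,a)\},$$
with $b(s,a)=1$ for unvisited pairs.

We need every member of the confidence set to be a $b$-neighbor of $M$. Intervals of width $1/\sqrt N$ are too wide for this near $0$ and $1$, so we use the metric
$$d(p,q)=\big|\arcsin\sqrt p-\arcsin\sqrt q\,\big|.$$
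Let $\Delta_N=3\sqrt{\ell_N/N}$. Let $I_N(\hat p)\subseteq[0,1]$ be a closed interval with rational endpoints that contains every $p$ with $d(p,\hat p)\le\Delta_N$ and no $p$ with $d(p,\hat p)>2\Delta_N$. The slack lets us compute the endpoints in polynomial time. Let $I_0=[0,1]$.

Write $(\hat P,\hat R)$ for the empirical parameters, chosen arbitrarily where there is no data. Write $\hat G_s(x)$ for the fraction of rewards seen at $s$ that exceed $x$.

**Definition 6** (Confidence set). The set $\Theta$ consists of all parameters $(P,\bar R)$ such that, for all $s,a,s'$,
$$P(s'|s,a)\in I_{N(s,a)}\big(\hat P(s'|s,a)\big),$$
$$\int_0^1\min I_{N(s)}(\hat G_s(x))\,dx\ \le\ \bar R(s)\ \le\ \int_0^1\max I_{N(s)}(\hat G_s(x))\,dx .$$

Note that $(\hat P,\hat R)\in\Theta$.

**Lemma 6.** *With probability at least $1-\delta'$, the following hold at the start of every phase.*

1. *The parameters of $M$ lie in $\Theta$.*
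2. *Every element of $\Theta$ gives the parameters of some $b$-neighbor of $M$.*

### 4.3 Planning in Fair-Max

A phase starting in round $t$ lasts $\tau=\lceil t/B_t\rceil$ rounds. Let $\hat{\mathcal F}$ be the menu of distributions that honor all claims of all parameters in $\Theta$. Starting from $v_0=0$, Fair-Max computes for $j=1,\dots,\tau$
$$v_j(s)=\max_{p\in\hat{\mathcal F}(s)}\sum_ap(a)\Big[b(s,a)\,j+\big(1-b(s,a)\big)\big(\hat R(s)+\hat P(s,a)\cdot v_{j-1}\big)\Big].\tag{3}$$
In state $s$, with $j$ rounds of the phase remaining, it plays a maximizing vertex of $\hat{\mathcal F}(s)$. It uses no private seed.

### 4.4 Analysis of Fair-Max

*Proof of Theorem 4.* We begin with fairness. By part 1 of Lemma 6, with probability at least $1-\delta$, every distribution in every menu $\hat{\mathcal F}$ honors the claims of $M$. This holds at all states, visited or not.

For performance, fix $T$, $T'$ and a start state. Let phase $i$ start in round $t_i$ and have length $\tau_i$. These numbers are deterministic.

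*One phase.* Condition on a history at the start of phase $i$ for which both parts of Lemma 6 hold. Part 2 has two consequences.

- Every claim of $\Theta$ is a claim of a $b$-neighbor, so $\mathcal F_b\subseteq\hat{\mathcal F}$.
- The empirical parameters belong to a $b$-neighbor $\hat M$. By Lemma 1 and (1), the expected average interrupted payoffs of any policy in $M$ and in $\hat M$ differ by at most $\sqrt{2/\lambda}\le\epsilon/4$.

The policy computed in (3) is optimal in $\hat M$ over $\hat{\mathcal F}$. Using Lemma 2, its expected average interrupted payoff in $M$ is therefore at least
$$W_{\tau_i}(b,\hat{\mathcal F})-\frac\epsilon2\ \ge\ W_T(b,\hat{\mathcal F})-\frac T{\tau_i}-\frac\epsilon2\ \ge\ \Phi_T(M)-\frac T{\tau_i}-\frac\epsilon2.\tag{4}$$

Let $\nu_i(s,a)$ count visits during the phase, and imagine flipping the interruption coins alongside the real run. Given the real run, an interruption occurs with probability at most
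$$q_i=\min\Big\{1,\sum_{s,a}\nu_i(s,a)b(s,a)\Big\}.$$
Without an interruption, payoff and reward coincide. The histories we excluded have probability at most $\delta'$. So the unconditional expected reward of phase $i$ is at least
$$\tau_i\big(\Phi_T(M)-\epsilon/2-\delta'\big)-T-\tau_i\,\mathbb E q_i.\tag{5}$$

*The number of phases.* Let $J=B_{T'}\log_2(2T')$. For $t_i\le T'$ we have $t_{i+1}\ge t_i(1+1/B_{T'})$, so at most $J$ phases start by round $T'$. A phase still unfinished after round $T'$ has used at most $t_i/B_{t_i}\le\epsilon T'/16$ rounds. The sums below run over finished phases.

*The cost of interruptions.* Let $N_i$ denote the counts before phase $i$. Then
$$q_i\le\Lambda_{t_i}\sum_{s,a}\min\{1,\nu_i(s,a)/N_i(s,a)\},$$
where $0/0=0$ and $\nu/0=\infty$ for $\nu>0$. Fix $(s,a)$ and sum the minimum over $i$. The first phase that visits the pair contributes $1$. Since $\min\{1,x\}\le\log_2(1+x)$, the later phases contribute a telescoping sum of at most $\log_2T'$.

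Since $t/\log_2(2t)$ is nondecreasing on the positive integers, we also have
$$\tau_i\Lambda_{t_i}\le\Lambda_{T'}+\frac{\epsilon T'}{16nk\log_2(2T')}.$$
Hence, on every run,
$$\sum_i\tau_iq_i\le nk\Lambda_{T'}\log_2(2T')+\frac{\epsilon T'}{16}\le J+\frac{\epsilon T'}{16}.$$

*Conclusion.* Summing (5) gives
$$\mathrm{Rew}_{T'}(\text{Fair-Max},M)\ \ge\ \Phi_T(M)-\frac\epsilon2-\frac{3\epsilon}{16}-\frac{J(T+1)}{T'} .$$
This is at least $\Phi_T(M)-\epsilon$ when $T'\ge8JT/\epsilon$. Since $J=O\big(n^3k^3\epsilon^{-3}\log^4(nkT'/(\epsilon\delta))\big)$, condition (2) ensures this for a large enough $C$. ∎

## 5 Which MDPs Can Be Learned Fairly

If we accept polynomial factors in $1/(1-\gamma)$ and a small change in the tolerance, profiles can be replaced by sets of states.

**Definition 7** (Completions). For $K\subseteq\mathcal S$, a *$K$-completion* of $M$ is any MDP with the same rewards and transitions as $M$ at the states of $K$. Let $b_K$ be $0$ at the states of $K$ and $1$ elsewhere.

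For a real number $\theta$, define the menu $\mathcal G_{K,\theta}(M)$ as follows. At $s\in K$, it requires $p(a)\ge p(a')-\beta$ whenever some $K$-completion has $Q^*(s,a)-Q^*(s,a')>\theta$. Outside $K$, it contains only the uniform distribution. Let
$$\Psi^\theta_T(M)=\min_KW_T\big(b_K,\mathcal G_{K,\theta}(M)\big).$$

Here a policy collects rewards while it stays in $K$, and is paid $1$ per round once it has left.

**Theorem 7.** *For every $M$, $T$ and $\eta\in(0,1]$, and every $T_1\ge\frac{10kT}{\epsilon\eta^2(1-\gamma)^4}$,*
$$\Phi_T(M)\le\Psi_T^{\alpha}(M)\qquad\text{and}\qquad\Phi_{T_1}(M)\ge\Psi_T^{\alpha-\eta}(M)-\epsilon .$$

The analyses in [14] and [1] use the ability to "exploit or explore" from every set of known states as a sufficient condition for learning. Theorems 3, 4 and 7 show that, with the menus $\mathcal G$, such a condition is both necessary and sufficient for fair learning. The second inequality rests on the following lemma.

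**Lemma 8.** *Let $b$ be a profile, $\xi=\eta^2(1-\gamma)^4/9$, and $K=\{s:\max_ab(s,a)\le\xi\}$.*

1. *Let $M'$ be a $b$-neighbor of $M$. If a $K$-completion of $M$ and a $K$-completion of $M'$ agree outside $K$, their $Q^*$ values differ by at most $\eta/3$.*
2. *For every menu $\mathcal F$, and $T_1$ as in Theorem 7, $W_{T_1}(b,\mathcal F)\ge W_T(b_K,\mathcal F)-\epsilon$.*

As an illustration, take the chain of [1]. Its states are $s_1,\dots,s_n$. Action $\mathsf R$ moves from $s_i$ to $s_{\min\{i+1,n\}}$, and the other $k-1$ actions return to $s_1$. The reward is $1/2$ at $s_1$, $1$ at $s_n$, and $c$ at the states in between.

**Proposition 9.** *Consider $\alpha$-action fairness with $\alpha<\gamma/2$.*

1. *If $c=1/2$, then $\Psi^0_T\ge1-2kn/T$. Hence Fair-Max averages $1-3\epsilon$ after $\mathrm{poly}(n,k,1/\alpha,1/\epsilon,1/(1-\gamma))$ rounds.*
2. *If $c=0$, then $\Psi_T^\alpha\le1/2+Tk^{-(n-1)}$.*

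Two MDPs with the same transitions can therefore differ exponentially in difficulty.

The case $c=1/2$ is the instance used for all three lower bounds in [1]. The proof of [1, Theorem 5] asserts that an $\alpha$-action fair learner must randomize uniformly on it, and part 1 shows that it need not. Part 2 supplies a replacement. For $n=\lceil1/(2(1-\gamma))\rceil\ge2$, the optimal policy walks to $s_n$ and stays there. Near-optimal average reward then takes $k^{\Omega(1/(1-\gamma))}$ rounds, for small $\epsilon$ and $\delta\le\epsilon/(4nk^2)$.

## 6 The Computational Cost of Fairness

We now assume that $\alpha,\beta,\gamma$ and the observed rewards are rational. A learner runs in *polynomial time* if its first $t$ rounds take randomized time polynomial in $t$, $n$, $k$, $1/(1-\gamma)$ and the bit lengths of its inputs and observations.

**Definition 8.** A learner is *competitive* if there is a polynomial $q$ with the following property. Whenever some $\frac1{40nk^2}$-fair learner has $\mathrm{Rew}_T\ge0.9$ on $M$, this learner has $\mathrm{Rew}_{T'}\ge1/2$ on $M$ for all $T'\ge q(T,n,k,1/(1-\gamma))$.

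This is much weaker than Corollary 5. Fair-Max with $\epsilon=0.1$ is competitive.

**Theorem 10.** *Fix any of the three notions, with $\alpha\le1/4$ and $\beta\le1/2$. A polynomial-time, $\frac18$-fair, competitive learner exists if and only if $\mathsf{NP}\subseteq\mathsf{BPP}$.*

We reduce from Max-Cut, which is NP-complete on unweighted graphs [23]. The MDP has a chain leading to a goal, and one hidden value for each vertex. Walking down the chain is unfair when the hidden values encode a large cut. The learner cannot inspect these values, so it may walk only if no large cut exists.

Let the graph have $m\ge2$ edges and no isolated vertices. The question is whether it has a cut of size at least $\kappa$, where $1\le\kappa\le m$. Put
$$h=\frac1{200m^2},\qquad\gamma=1-h,\qquad\sigma=\frac{\kappa-1/2}{8m}.$$

**Definition 9** (Hard instance). The MDP $M$ has two actions, $\mathsf L$ and $\mathsf R$. Its states are two waiting states $w_0,w_1$; a main chain $y_1,\dots,y_{m+1}$; a side chain $z_{v,1},\dots,z_{v,m+1}$ for each vertex $v$; and one state for each edge. The *goal* is $g=y_{m+1}$. The reward is $1$ at $w_1$ and $g$, and $0$ elsewhere.

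The transitions use three distributions over states.

- $X$ is a uniformly random edge state with probability $1/2$, and $w_0$ otherwise.
- $Y$ is, with probability $1/2$, the state $z_{v,1}$ for a uniformly random endpoint $v$ of a uniformly random edge. It is $w_1$ with probability $\sigma$, and $w_0$ otherwise.
- $Z$ is uniform on $\{w_0,w_1\}$.

| State | Action $\mathsf L$ | Action $\mathsf R$ |
|---|---|---|
| $y_j$, $j\le m$ | $X$ | $Y$ with probability $1/m$, otherwise $y_{j+1}$ |
| edge $\{v,v'\}$ | $z_{v,1}$ | $z_{v',1}$ |
| $z_{v,j}$, $j\le m$ | $Z$ | $z_{v,j+1}$ |
| $z_{v,m+1}$ | $Z$ | $Z$ |
| $w_1$ | $w_0$ with probability $h^2$, otherwise stay | as $\mathsf L$ |
| $w_0$ | $y_1$ with probability $h^3$, otherwise stay | as $\mathsf L$ |
| $g$ | stay | stay |

**Lemma 11.**

1. *If every cut is smaller than $\kappa$, then $\Psi_T^{-1}(M)\ge1-h^{-4}/T$.*
2. *If some cut has size at least $\kappa$, then a $\frac18$-fair learner started at $w_0$ reaches $g$ within $T$ rounds with probability at most $1/4+T(3/4)^m$.*

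Here $\Psi^{-1}_T$ is $\Psi^\theta_T$ with $\theta=-1$. The other direction of the theorem uses the next lemma.

**Lemma 12.** *Deciding whether a triple is a claim of some element of $\Theta$ is in $\mathsf{NP}$.*

*Proof of Theorem 10.* Suppose $\mathcal L$ is polynomial-time, $\frac18$-fair and competitive.

Assume first that every cut is smaller than $\kappa$. Apply part 1 of Lemma 11 with $T=30h^{-4}$, followed by Theorems 7 and 4 for exact fairness with $\eta=1$, $\epsilon=1/30$ and $\delta=1/(40nk^2)$. This gives an exactly fair learner that averages $0.9$ on $M$ after $\mathrm{poly}(m)$ rounds. That learner is fair under all three notions. So $\mathrm{Rew}_{T'}(\mathcal L,M)\ge1/2$ for a fixed polynomial $T'=T'(m)$.

Start $\mathcal L$ at $w_0$. Each entry to $w_1$ follows a distinct departure from $w_0$. There are at most $h^3T'$ departures in expectation, and a stay at $w_1$ lasts $h^{-2}$ rounds in expectation. So $w_1$ contributes at most $h$ to the expected average reward, and $\mathcal L$ must reach $g$ with probability at least $1/2-h$.

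If instead some cut has size at least $\kappa$, part 2 of Lemma 11 bounds this probability by $1/4+o(1)$. We can simulate $\mathcal L$ on $M$ for $T'$ rounds in polynomial time. Repeating the simulation decides Max-Cut with bounded error, so $\mathsf{NP}\subseteq\mathsf{BPP}$.

Conversely, suppose $\mathsf{NP}\subseteq\mathsf{BPP}$, and run Fair-Max with $\epsilon=0.1$ and $\delta=1/16$. By Lemma 12, each menu $\hat{\mathcal F}$ is found with $nk^2$ queries to an $\mathsf{NP}$ language. Recursion (3) consists of $n\tau$ linear programs, and the common denominator of the values grows by polynomially many bits per step. Answer the $i$th query with error probability at most $2^{-i}/16$. With probability at least $15/16$ every answer is correct. The resulting learner is $\frac18$-fair, and under the hypothesis of Definition 8 it averages at least $0.7-1/16>1/2$. ∎

The reduction uses stochastic transitions. Without them, a small change in the tolerance removes the computational obstacle.

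**Proposition 13.** *For every $\eta\in(0,1]$ there is a polynomial-time learner that is $\delta$-fair on all MDPs and has the following guarantee. On every $M$ with deterministic transitions and for every $T$, it averages at least $\Psi_T^{\alpha-2\eta}(M)-2\epsilon$ after $\tilde O\big(n^3k^4T/(\epsilon^5\eta^2(1-\gamma)^4)\big)$ rounds.*

For $\alpha>2\eta$, Theorems 3 and 7 show that this $\alpha$-action fair learner comes within $3\epsilon$, on such MDPs, of every $(\alpha-2\eta)$-action fair learner with failure probability at most $\epsilon/(4nk^2)$.

## 7 Discussion and Future Work

A fair learner may favor an action only after ruling out the environments in which that would be unfair. Our results separate two reasons why this can be slow. The evidence may be out of reach, which the fair value measures. Or the evidence may be in hand while its consequences are intractable to compute.

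Several questions remain. We have not tried to optimize the factor $n^3k^3/\epsilon^4$. Our lower bound says little about learners that may be unfair with constant probability, since they can gamble on which constraints are real. It would also be useful to know which stochastic models, such as those arising in hiring and lending, allow the menus to be computed efficiently. Finally, Theorem 3 takes a union bound over states, so an extension to large state spaces will need a different argument.

## A Omitted Proofs

### A.1 Omitted Proofs for Section 2

*Proof of Lemma 1.* The seed has the same law in both MDPs, so it suffices to fix it. We show by induction on $T$, for all learners and start states, that the affinity of the two laws is at least $1-1/\lambda$. The case $T=0$ is trivial.

The first action has the same law in both MDPs. Condition on it, and let $x=b(s_1,a_1)$. If $x=1$, the two runs are identical. Otherwise both runs stop with probability $x$. If they continue, the first observations have affinity at least $1-x/\lambda$. Given any first observation, the remaining runs have affinity at least $1-1/\lambda$. The total affinity is therefore at least
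$$x+(1-x)\Big(1-\frac x\lambda\Big)\Big(1-\frac1\lambda\Big)\ \ge\ 1-\frac{(1-x)(1+x)}\lambda\ \ge\ 1-\frac1\lambda .\qquad∎$$

*Proof of Lemma 2.* Run the optimal $T$-round policy $\lfloor\tau/T\rfloor$ times. A repetition that begins before the interruption pays at least $TW_T(b,\mathcal F)$ in expectation, whatever its start state. One that begins afterwards pays $T$. Fewer than $T$ rounds are left over, and $W_T\le1$. ∎

### A.2 Omitted Proofs for Section 3

*Proof of Theorem 3.* Fix $b$ and a start state attaining the minimum in $W_T(b,\mathcal F_b)$. Consider the $T$-round $b$-interrupted run of $\mathcal L$.

Suppose a triple is a claim of some $b$-neighbor $M'$. Let $E$ be the event that $\mathcal L$ fails to honor it in some round up to and including the interruption. An interrupted run is a prefix of an ordinary run, so fairness gives $\mathbb P_{M'}(E)\le\delta$. By Lemma 1 and (1), $\mathbb P_M(E)\le2\delta+4/\lambda$.

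There are at most $nk^2$ triples. So in $M$, the probability that $\mathcal L$ chooses a distribution outside $\mathcal F_b$ during the interrupted run is at most
$$nk^2(2\delta+4/\lambda)\le2nk^2\delta+\epsilon/2 .$$
Let $\pi$ imitate $\mathcal L$, but replace any distribution outside $\mathcal F_b$ with the uniform one. Its expected average payoff is at most $W_T(b,\mathcal F_b)$. Its run agrees with that of $\mathcal L$ except on the event just bounded. Since interruptions only increase payoffs,
$$\mathrm{Rew}_T(\mathcal L,M)\le W_T(b,\mathcal F_b)+2nk^2\delta+\epsilon/2 .$$
Now take the infimum over $b$. ∎

### A.3 Omitted Proofs for Section 4

We first record two facts about $d$. For $x,y\in[0,\pi/2]$,
$$|\sin^2x-\sin^2y|=\sin(x+y)\sin|x-y|\ge\sin^2|x-y|.$$
Together with the Lipschitz bound for the sine, this gives
$$|\sqrt p-\sqrt q|\le d(p,q)\le\frac\pi2\sqrt{|p-q|}.\tag{6}$$
Next, Bernoulli laws with means $p$ and $q$ have affinity $\cos d(p,q)$. By Jensen's inequality, their relative entropy is at least $-2\ln\cos d(p,q)\ge d(p,q)^2$. For the average $\hat p$ of $N$ independent Bernoulli$(p)$ variables, the Chernoff bound then gives
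$$\mathbb P\big(d(\hat p,p)\ge x\big)\le2e^{-Nx^2}.\tag{7}$$

For a distribution $R$ on $[0,1]$ with tail $G(x)=R((x,1])$, let
$$f(u)=\int_0^1\mathbf 1[u\le G(x)]\,dx .$$
Then $u<G(x)$ implies $f(u)>x$, which in turn implies $u\le G(x)$. So $f(U)\sim R$ when $U$ is uniform on $[0,1]$.

**Lemma 14.** *Let $0<\omega\le1$. Let $G^-(x)$ and $G^+(x)$ be the smallest and largest $p$ with $d(p,G(x))\le\omega$. Every number in $[\int_0^1G^-,\int_0^1G^+]$ is the mean of a distribution $R'$ on $[0,1]$ with $\mathsf H^2(R,R')\le\omega^2\ln(4/\omega)$.*

*Proof.* The angle $\varphi=\arcsin\sqrt U$ has density $\sin2\varphi$ on $[0,\pi/2]$. Let $\varphi'=\max\{\varphi-\omega,0\}$, and let $R^+$ be the law of $f(\sin^2\varphi')$. Its mean is
$$\int_0^1\mathbb P\big(\sin^2\varphi'\le G(x)\big)\,dx=\int_0^1G^+(x)\,dx .$$
Substituting $y=2x+\omega$, the affinity between the laws of $\varphi$ and $\varphi'$ is
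$$\begin{aligned}\int_0^{\pi/2-\omega}\sqrt{\sin2x\,\sin(2x+2\omega)}\,dx&=\int_\omega^{\pi/2}\sqrt{\sin^2y-\sin^2\omega}\,dy\\&\ge\int_\omega^{\pi/2}\Big(\sin y-\frac{\sin^2\omega}{\sin y}\Big)dy\\&=\cos\omega-\sin^2\omega\,\ln\cot\frac\omega2 .\end{aligned}$$
This is at least $1-\omega^2/2-\omega^2\ln(2/\omega)$. Hence $\mathsf H^2(R,R^+)\le\omega^2\ln(4/\omega)$.

The reflection $r\mapsto1-r$, with the identity $d(1-p,1-q)=d(p,q)$, gives a distribution $R^-$ with mean $\int_0^1G^-$ and the same bound. Mixtures of $R^-$ and $R^+$ attain all intermediate means, and $\mathsf H^2$ is convex. ∎

*Proof of Lemma 6.* Draw in advance an independent sequence of next states for each pair $(s,a)$. For each state, draw an independent sequence of uniform variables $U_i$, and use $f(U_i)$ as its rewards.

For each $N\ge1$, apply (7) with $x=\sqrt{\ell_N/N}$ to the first $N$ draws. Do this for the $n^2k$ transition frequencies, and for the empirical distribution function of each state's $U_i$ at the points $0,1/N,\dots,1$. There are at most $2n^2kN$ applications for each $N$. The total failure probability is at most
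$$\sum_N4n^2kNe^{-\ell_N}=\sum_N\frac{\delta'}{2N^2}\le\delta' .$$
Assume that none of them fails.

Let $G_s$ be the tail of $R_M(s)$ and let $N=N(s)\ge1$. If $j/N\le G_s(x)\le(j+1)/N$, then $\hat G_s(x)$ lies between the empirical distribution function's values at these two points. (Almost surely no $U_i$ is rational.) By (6), for all $x$,
$$d\big(\hat G_s(x),G_s(x)\big)\le\sqrt{\ell_N/N}+\frac\pi{2\sqrt N}\le\Delta_N .$$
Each transition frequency is also within $\Delta_{N(s,a)}$ of the truth. Since $\bar R_M(s)=\int_0^1G_s$, part 1 follows.

For part 2, every point of an interval based on $N$ samples is within $d$-distance $3\Delta_N=9\sqrt{\ell_N/N}$ of the truth. Take $(P,\bar R)\in\Theta$ in a phase starting in round $t$. By (6), each visited pair satisfies
$$\mathsf H^2\big(P_M(s,a),P(s,a)\big)\le\frac n2\cdot\frac{81\,\ell_t}{N(s,a)} .$$
For each visited state, Lemma 14 with $\omega=3\Delta_{N(s)}$ gives a distribution $R'(s)$ with mean $\bar R(s)$ and
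$$\mathsf H^2\big(R_M(s),R'(s)\big)\le81\,\ell_t^2/N(s).$$
Here we used $\ln(4/\omega)\le\ell_t$. If $\omega>1$, the right side exceeds $1$ and any distribution with this mean will do. The choice at unvisited states is likewise free.

Let $M'$ have transitions $P$ and rewards $R'$. Since $N(s)\ge N(s,a)$, subadditivity gives
$$\mathsf H^2\big(O_M(s,a),O_{M'}(s,a)\big)\le122\,n\,\ell_t^2/N(s,a).$$
This is at most $b(s,a)/\lambda$ whenever $b(s,a)<1$. ∎

### A.4 Omitted Proofs for Section 5

*Proof of Lemma 8.* For part 1, (1) shows that the two completions have one-step laws within total variation $\sqrt{2\xi/\lambda}\le\sqrt\xi$. Their Bellman operators therefore differ by at most $\sqrt\xi/(1-\gamma)$ on functions with values in $[0,1/(1-\gamma)]$. Both operators are $\gamma$-contractions, so their fixed points differ by at most $\sqrt\xi/(1-\gamma)^2=\eta/3$.

For part 2, split the $T_1$ rounds into blocks of length $T$. In each block, follow the optimal policy for $W_T(b_K,\mathcal F)$ until the first round spent outside $K$. Play uniformly from that round to the end of the block. Generate the whole run, and flip the $b$-interruption coins alongside it.

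Define the *score* of a block as its rewards before its first round outside $K$, plus $1$ for each remaining round. The expected score is at least $TW_T(b_K,\mathcal F)$. Call a block *wasted* if it contains a round outside $K$ and no interruption precedes the first such round. In a block that is not wasted, the $b$-interrupted payoff is at least the score.

In the first round outside $K$ of a wasted block, play is uniform and some action has $b>\xi$. So the run is interrupted there with conditional probability at least $\xi/k$. A run is interrupted at most once, so the expected number of wasted blocks is at most $k/\xi$. Allowing for one incomplete block,
$$W_{T_1}(b,\mathcal F)\ge W_T(b_K,\mathcal F)-\frac{T(1+k/\xi)}{T_1}\ge W_T(b_K,\mathcal F)-\epsilon .\qquad∎$$

*Proof of Theorem 7.* The $b_K$-neighbors of $M$ are exactly its $K$-completions. Under each notion, a gap greater than $\alpha$ creates a claim. Hence $\mathcal F_{b_K}\subseteq\mathcal G_{K,\alpha}(M)$ at the states of $K$. Menus outside $K$ do not affect the payoff, so the first inequality follows.

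For the second, fix $b$ and take $K$ from Lemma 8. Let $(s,a,a')$ be a claim of a $b$-neighbor $M'$. Its gap in $M'$ is at least $\alpha$. By part 1 of Lemma 8, its gap is greater than $\alpha-\eta$ in the $K$-completion of $M$ that equals $M'$ outside $K$. Thus $\mathcal G_{K,\alpha-\eta}(M)\subseteq\mathcal F_b$. Part 2 now gives $W_{T_1}(b,\mathcal F_b)\ge\Psi_T^{\alpha-\eta}(M)-\epsilon$. ∎

*Proof of Proposition 9.* Let $c=1/2$, and suppose $s_1,\dots,s_j\in K$. We claim that $V^*(s_j)\ge V^*(s_1)$ in every $K$-completion.

Put $u_i=V^*(s_i)-\frac1{2(1-\gamma)}$. Then $u_i\ge\gamma u_1$ for $i\le j$, and $u_i=\gamma\max\{u_1,u_{i+1}\}$ for $i<j$. In particular $u_1\ge0$, and the claim is immediate if $u_1=0$. If $u_1>0$, then $u_i\ge u_1$ forces $u_i=\gamma u_{i+1}$, and hence $u_{i+1}\ge u_1$. The claim follows by induction.

So $\mathcal G_{K,0}$ allows the policy that plays $\mathsf R$ at $s_i$ when $s_1,\dots,s_{\min\{i+1,n\}}\in K$, and plays uniformly otherwise. If $K=\mathcal S$, this policy reaches $s_n$ within $n$ steps and stays there. Otherwise, from any state it leaves $K$ within $n$ steps with probability at least $1/(2k)$, because it needs at most one random return to $s_1$ and one random step to the right. The expected exit time is at most $2kn$. This proves the bound in part 1. The guarantee for Fair-Max follows from Theorems 7 and 4 with $\eta=\alpha$.

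Now let $c=0$ and $K=\mathcal S\setminus\{s_n\}$. Consider the completion that changes the reward at $s_n$ to $0$. In it, $V^*(s_1)=\frac1{2(1-\gamma)}$ and $V^*(s_i)=\gamma V^*(s_1)$ for $i>1$. Each returning action therefore beats $\mathsf R$ by $\gamma/2>\alpha$, so $\mathcal G_{K,\alpha}$ gives $\mathsf R$ probability at most $1/k$. From $s_1$, leaving $K$ requires $n-1$ consecutive plays of $\mathsf R$. This happens within $T$ rounds with probability at most $Tk^{-(n-1)}$. Rewards in $K$ are at most $1/2$. ∎

### A.5 Omitted Proofs for Section 6

*Proof of Lemma 11.* Let the *core* consist of $w_0$, $w_1$, the edge states, and the states $z_{v,1}$. We first compute values in an arbitrary MDP that agrees with $M$ on the core.

Write $u=hV^*$, which takes values in $[0,1]$, and extend $u$ to distributions over states by expectation. The Bellman equations give
$$u(w_0)\le\gamma u(w_0)+h^3,\qquad1-u(w_1)\le\gamma\big(1-u(w_1)\big)+h^2 .$$
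So $u(w_0)\le h$ and $u(w_1)\ge1-h$. It follows that $\gamma u(Z)\in[\frac12-h,\frac12]$, and hence that $x_v:=u(z_{v,1})\in[\frac12-h,1]$.

Let $D=u(X)-u(Y)$. Summing over edges,
$$D=\frac1{2m}\sum_{\{v,v'\}}\Big(\gamma\max\{x_v,x_{v'}\}-\frac{x_v+x_{v'}}2\Big)-\sigma\big(u(w_1)-u(w_0)\big).$$
Since $\sigma\le1/8$,
$$\Big|D-\Big(\frac1{4m}\sum_{\{v,v'\}}|x_v-x_{v'}|-\sigma\Big)\Big|\le h.\tag{8}$$
If the MDP also agrees with $M$ at $y_j$, where $j\le m$, then
$$Q^*(y_j,\mathsf R)-Q^*(y_j,\mathsf L)=\frac\gamma h\Big[-\frac Dm+\Big(1-\frac1m\Big)\big(u(y_{j+1})-u(X)\big)\Big].\tag{9}$$

*Part 1.* The sum in (8) is convex in $x$, so it is maximized at a vertex of the cube with sides $[\frac12-h,1]$. It is therefore at most $(\kappa-1)(\frac12+h)$, and
$$D\le-\frac1{16m}+\frac{5h}4\le-\frac1{20m}.$$

Fix $K$. Suppose that $K$ contains the core, $y_j$ and $y_{j+1}$, with $j<m$. In every $K$-completion, $u(y_{j+1})\ge\gamma u(X)\ge u(X)-h$. Since $1/(20m^2)=10h$, the difference (9) is at least $9\gamma>1$. So $\mathcal G_{K,-1}$ permits playing $\mathsf R$ with probability $1$ at $y_j$.

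Let $\pi$ do so at all such states, and play uniformly elsewhere. Say that $\pi$ *succeeds* when it reaches $g$ or a state outside $K$. Every round from then on pays $1$.

From any state and under any policy, the expected time until the next visit to $\{y_1,g\}$ is at most $2m+3+h^{-2}+h^{-3}\le2h^{-3}$. From $y_1$, the policy $\pi$ succeeds before returning to $y_1$ with probability at least $1/(16m)$. To see this, distinguish two cases.

- Suppose $K$ omits a core state. Then $\pi$ is uniform. It visits $w_0$, any given edge state, any given $z_{v,1}$, and $w_1$ with probabilities at least $\frac14$, $\frac1{4m}$, $\frac1{8m}$ and $\frac1{16}$ respectively.
- Suppose $K$ contains the core. Let $y_i$ be the first state of the main chain that is outside $K$ or equals $g$. On the way to $y_i$, at most the last action is randomized. So $\pi$ gets there with probability at least $\frac12(1-\frac1m)^m\ge\frac18$.

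The expected time to success is thus at most $(16m+1)\cdot2h^{-3}\le h^{-4}$. This proves part 1.

*Part 2.* In $M$, backward induction along a side chain gives $u(z_{v,j})=\gamma u(Z)$ for all $j$. Hence for $j\le m$,
$$Q^*_M(z_{v,j},\mathsf L)-Q^*_M(z_{v,j},\mathsf R)=\gamma u(Z)>1/4.\tag{10}$$

Let $S$ be one side of a cut of size at least $\kappa$. Obtain $M'$ from $M$ by making $z_{v,m+1}$ absorbing with reward $1$ for each $v\in S$, and setting the reward at $g$ to $0$. In $M'$ we have $x_v\ge\gamma^m\ge1-mh$ for $v\in S$, and $x_v=\gamma u(Z)\le1/2$ otherwise. By (8),
$$D\ge\frac1{16m}-\frac{mh}4-h\ge\frac1{20m}.$$
If $u(y_{j+1})\le u(X)$, then (9) is at most $-10\gamma$, and so $u(y_j)=\gamma u(X)\le u(X)$. Since $u(g)=0$, backward induction gives, for all $j\le m$,
$$Q^*_{M'}(y_j,\mathsf L)-Q^*_{M'}(y_j,\mathsf R)>1.\tag{11}$$

Runs in $M$ and $M'$ have the same law until the last state of some chain is first reached. Apply fairness in $M$ to (10), and fairness in $M'$ to (11). Since $\alpha\le1/4$ and $\beta\le1/2$, the following holds except with probability $1/4$: until that time, the learner gives $\mathsf R$ probability at most $3/4$ at every chain state it visits.

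Chains are entered only at their first states. Reaching the end of one therefore requires $m$ consecutive plays of $\mathsf R$ at chain states. A union bound over the round in which these plays begin gives the bound $1/4+T(3/4)^m$. ∎

*Proof of Lemma 12.* The set $\Theta$ is a product of an interval for each mean reward and a rational polytope $\Theta_{x,c}$ for each state $x$ and action $c$.

A certificate consists of a deterministic policy $\pi$ and two vertices $p^-_{x,c},p^+_{x,c}$ of each $\Theta_{x,c}$. The verifier tests whether the following linear system is feasible, in variables $r(x)$, $V(x)$ and $e(x,c)$, with each $r(x)$ confined to its interval:
$$p^-_{x,c}\cdot V\le e(x,c)\le p^+_{x,c}\cdot V,$$
$$V(x)\ge r(x)+\gamma e(x,c),\quad\text{with equality for }c=\pi(x).$$
To this it adds the inequality defining the claim, with $\gamma\big(e(s,a)-e(s,a')\big)$ as the gap.

Given a solution, choose $P(x,c)$ on the segment between $p^-_{x,c}$ and $p^+_{x,c}$ with $P(x,c)\cdot V=e(x,c)$. Then $(P,r)\in\Theta$, and $V$ solves its Bellman optimality equation. So the triple is a claim of $(P,r)$.

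Conversely, suppose the triple is a claim of some element of $\Theta$, with optimal values $V^*$. Take $\pi$ optimal, and let $p^\pm_{x,c}$ be vertices minimizing and maximizing $p\cdot V^*$. The system is then feasible. ∎

*Proof of Proposition 13.* Run Fair-Max with a different menu. In each phase, take $K$ from Lemma 8. If $\hat P$ is deterministic on $K$, use $\hat{\mathcal F}=\mathcal G_{K,\alpha-\eta}(\hat M)$, which depends only on $(\hat P,\hat R)$. Otherwise allow only the uniform distribution.

*Fairness.* On the event of Lemma 6, we may take $\hat M$ to be a $b$-neighbor of $M$. By part 1 of Lemma 8, gaps in corresponding $K$-completions of $M$ and $\hat M$ differ by less than $\eta$. Since $M$ is a completion of itself, $\hat{\mathcal F}$ honors all claims of $M$.

*Performance.* If $M$ has deterministic transitions, so does $\hat P$ on $K$. The same comparison of gaps gives $\mathcal G_{K,\alpha-2\eta}(M)\subseteq\hat{\mathcal F}$. By part 2 of Lemma 8,
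$$W_{T_1}(b,\hat{\mathcal F})\ge\Psi_T^{\alpha-2\eta}(M)-\epsilon .$$
Use this in place of the last inequality in (4), with $T_1$ in place of $T$. The rest of the proof of Theorem 4 is unchanged.

*Running time.* A completion affects $Q^*$ on $K$ only through the vector $v$ of optimal values outside $K$. Every $v$ with entries in $[0,1/(1-\gamma)]$ arises, by making those states absorbing. Write $Q_v$ for the resulting values.

With deterministic transitions, an optimal path either stays in $K$ forever or leaves within $n$ steps. So $Q_v(s,a)$ is the maximum of at most $n^2+1$ affine functions of $v$. One is the best return of a path that starts with $(s,a)$ and stays in $K$. The others have the form $c_{x,j}+\gamma^jv_x$, where $c_{x,j}$ is the best return collected inside $K$ by such a path that instead first leaves at step $j$, into state $x$. We omit a function if no corresponding path exists. All of them can be computed in polynomial time by dynamic or linear programming.

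For each such function $F$, maximizing $F(v)-Q_v(s,a')$ over $v$ is a linear program, because the optimal values on $K$ are the least solution of the Bellman inequalities. These programs determine the menu. ∎
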